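\documentclass[a4paper,12pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Nm}{\mathsf{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\upp}{up}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Direction-Wise Efficient PCA and SVD from Coupled Learning Rules with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

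\begin{abstract}
\noindent Coupled learning rules for PCA (principal component analysis) and SVD (singular value decomposition) use an approximate Newton step in order to treat all directions of weight space alike. Their derivation leaves open how accurately a direction is learned from a finite stream. We show that an averaged mini-batch form of the rules with linear constraints reproduces the \emph{exact} Newton step to first order, in each fixed direction and for each of the $k$ leading components. For Gaussian PCA it thereby attains the Cram\'er--Rao bound. It starts from random weights, reads the data once, and stores $O(nk)$ numbers in dimension $n$. We assume independent, identically distributed inputs, a fourth-moment bound, and relative gaps between the leading eigenvalues or singular values. If $k$ and these bounds are fixed, then $N\gg r\log^2(nN)$ samples suffice, where for PCA $r=\sum_j\min(1,\lambda_j/\lambda_k)^2$. This condition is free of the spread $\lambda_1/\lambda_k$, and $r$ can stay bounded while the usual effective rank diverges. In the worst case, no PCA estimator reaches the rate $N^{-1/2}$ when $N\ll r$. We also give inputs on which batch PCA misses this rate at sample sizes exponentially larger than those the online rule needs.
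\end{abstract}

\section{Introduction}

A coupled learning rule estimates eigenvectors together with eigenvalues, or singular vectors together with singular values \citep{MK04,KSM10}. The scalar estimates set the effective learning rates. The purpose is to remove the speed-stability problem: no direction and no component should be learned badly because another one has a much larger variance.

\citet{M20} obtains such rules from the Newton zero-finder
\begin{equation}\label{eq_newton}
\dot z=-J^{-1}(z)f(z),
\end{equation}
where $f$ collects the eigen equations and a freely chosen constraint. For a covariance matrix $C$ and the linear constraint $\one^Tw=1$, he arrives at
\begin{equation}\label{eq_sumrule}
\dot w=\lambda^{-1}\big(Cw-(\one^TCw)w\big),\qquad \dot\lambda=\one^TCw-\lambda .
\end{equation}
The Jacobian $J$ is inverted only approximately, under the assumption $\lambda_1\gg\lambda_2$, and the analysis concerns the averaged equations.

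On a stream of $N$ samples, the corresponding goal is statistical. Each linear functional $a^Tw$ should be learned as accurately as the exact Newton step would learn it. We call this \emph{direction-wise efficiency}, and we ask how many samples and how much memory it takes. The earlier answers known to us fall into three groups:
\begin{enumerate}
\item For \emph{online rules}, finite-sample bounds on the total error are known for the rule of \citet{Oja82} \citep{Jain16,AL17,HNW21} and for the mini-batch power method \citep{MCJ13,HP14}. Iterate averaging \citep{PJ92} has been applied to PCA by \citet{TFBJ18} and \citet{PRS26}. The latter reach the first-order total error of batch PCA up to a constant factor, from a random start. \citet{KPS25} and \citet{XL26} give entry-wise and row-wise normal approximations for Oja's iterate, whose limit covariance is not that of the Newton step. The sample sizes required in the finite-sample results for several components grow with $\lambda_1/\lambda_k$.
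\item For \emph{batch PCA}, \citet{JW23} prove expansions that are free of $\lambda_1/\lambda_k$. For fixed relative gaps they need $N\gg r_1^2$, where $r_1=\sum_j\min(1,\lambda_j/\lambda_k)$.
\item \emph{Bias-corrected batch estimators} need fewer samples. \citet{KLN20} estimate linear functionals of eigenvectors efficiently for Gaussian data of effective rank $\tr C/\lambda_1=o(N)$. The method of \citet{KL23} applies to sub-Gaussian data of effective rank at most $N^\alpha$ with $\alpha<1$. These methods work with full sample covariance matrices, and their bounds depend on the ratio of $\lambda_1$ to the eigengap.
\end{enumerate}

In this paper we show that the decisive quantity is
\begin{equation}\label{eq_r}
r=\sum_{j=1}^n\min(1,\lambda_j/\lambda_k)^2 ,
\end{equation}
and that a rule of the type (\ref{eq_sumrule}) reaches the resulting limit up to logarithms. Suppose that $k$, a bound on the kurtosis, and a lower bound on the first $k$ relative gaps are fixed. Then the rule is direction-wise efficient for $N\gg r\log^2(nN)$ (theorem~\ref{th_pca}). For $N\ll r$, no estimator attains the rate $N^{-1/2}$ in the worst case, whatever its memory (theorem~\ref{th_lower}). Batch PCA can miss that rate throughout the range $r_1\ll N\ll r_1^2$ (theorem~\ref{th_batch}). The upper bound extends to the SVD of a cross-covariance matrix under an analogous moment condition (theorem~\ref{th_svd}).

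We always have $r\le r_1$, and the difference can be large. For $\lambda_j=j^{-\alpha}$ with $1/2<\alpha<1$, the number $r$ is bounded while $r_1$ grows like $n^{1-\alpha}$. Each fixed functional is then learned efficiently from a number of samples polylogarithmic in $n$, long before the Euclidean error of the weight vector is small.

Several ingredients are known. The basic iteration is a mini-batch form of the staircase iteration of \citet{Bauer57}, combined with averaging. Cross products between two halves of the sample, and conditions on squared tail eigenvalues, appear in the work of \citet{YA10,YA13}, who obtain consistency and normal limits for spiked eigenvalues. \citet{CCF21} observed that independence between noise entries can remove spectral bias. As in \citet{Jain16}, we handle the random start by one anti-concentration estimate applied to a product of random matrices.

\section{Averaging Framework}\label{sec_rule}

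Take an Euler step of length one in (\ref{eq_sumrule}), update $\lambda$ first, and replace $C$ by the average $\hat C_t$ of $xx^T$ over a fresh batch. This gives
\begin{equation}\label{eq_euler}
\lambda_t=\one^T\hat C_tw_{t-1},\qquad w_t=\lambda_t^{-1}\hat C_tw_{t-1}.
\end{equation}
We extend (\ref{eq_euler}) to $k$ units and to general linear constraints.

Write $W\sim Y$ if $W=YG$ for an invertible upper triangular $k\times k$ matrix $G$. Suppose that $Q^TY=LR$, where $L$ is unit lower triangular and the \emph{upper factor} $R$ is invertible and upper triangular. We define
\begin{equation}
\Nm(Y|Q)=YR^{-1}.
\end{equation}
This is the only $W\sim Y$ for which $Q^TW$ is unit lower triangular. The diagonal entries of $R$ are the \emph{scalar estimates}. For $k=1$ and $Q=\one$ we recover (\ref{eq_euler}). Uniqueness gives, for invertible upper triangular $G$ and $G'$,
\begin{equation}\label{eq_equiv}
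\Nm(YG|QG')=\Nm(Y|Q)\diag(G')^{-1}.
\end{equation}

We state the rule for SVD. The inputs are independent copies of a pair $(y,x)$, and $\hat A_t$ is the average of $yx^T$ over a batch of $B$ pairs. A \emph{run} starts from standard Gaussian matrices $U_0,V_0$ with $k$ columns and iterates
\begin{equation}\label{eq_run}
U_t\sim\hat A_tV_{t-1},\qquad V_t\sim\hat A_t^TU_{t-1}.
\end{equation}
Every step of every run uses a new batch. Given integers $B$, $T_0$ and $T$, the rule proceeds as follows:
\begin{enumerate}
\item Perform a pilot run of $T_0$ steps, normalized for instance by Gram--Schmidt. Call its final matrices $Q_u,Q_v$.
\item Start a main run and perform $T_0$ steps in the same way. Replace its final matrices by $\Nm(U_{T_0}|Q_u)$ and $\Nm(V_{T_0}|Q_v)$.
\item For $t=T_0+1,\dots,T_0+T$, set
\[
U_t=\Nm(\hat A_tV_{t-1}|Q_u),\qquad V_t=\Nm(\hat A_t^TU_{t-1}|Q_v),
\]
with scalar estimates $\sigma_{t,i}$ and $\rho_{t,i}$. Keep the averages $\bar U,\bar V$ over these steps.
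\item Repeat steps 2 and 3 in a second main run, giving $\bar U',\bar V'$. Let $\bar\sigma_i,\bar\rho_i$ be the averages of the scalar estimates over both main runs.
\item Let $p_i$ and $p_i'$ be the $i$th columns of $\Nm(\bar U|\bar U')$ and $\Nm(\bar U'|\bar U)$. Output
\begin{equation}\label{eq_output}
\hat u_i=\frac{p_i+p_i'}{2\sqrt{p_i^Tp_i'}},\qquad \hat\sigma_i=\sqrt{\bar\sigma_i\bar\rho_i},
\end{equation}
and form $\hat v_i$ from $\bar V,\bar V'$ in the same way.
\end{enumerate}
If an operation is undefined, the output is arbitrary. For PCA we set $y=x$ and $U_0=V_0$, so that $U_t=V_t$, and we write $\hat\lambda_i$ for $\hat\sigma_i$.

The product $\hat A_tV_{t-1}$ is an average of Hebbian terms $y\xi^T$ with activities $\xi=V_{t-1}^Tx$. If $n$ is the larger input dimension and $B\ge k$, the rule therefore needs $O(nk)$ memory and, on average, $O(nk)$ operations per sample. We write
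\begin{equation}
N=2BT
\end{equation}
for the number of samples used in the two executions of step 3. The total number of samples is $N(1+3T_0/(2T))$.

All limits refer to an arbitrary sequence of problems. The dimension, the input distribution, $k$, the constants in the assumptions, the index $i$ and the deterministic test vector $a$ may all vary along the sequence. We write $X=O_P(b)$ if $X/b$ is bounded in probability, and $b\ll b'$ if $b/b'\to0$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|$.

\section{PCA}

\subsection{PCA Newton Step}

Let $C=\Ex\,xx^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal eigenvectors $v_j$. Let $\hat C$ be the average of $xx^T$ over the $N$ samples. Evaluate the empirical zero-point function $(\hat Cw-\lambda w,\ \frac12(w^Tw-1))$ at a simple eigenpair $(v_i,\lambda_i)$ of $C$, and multiply it by $-J^{-1}$, where $J$ is the exact Jacobian for $C$. The result is the \emph{exact Newton step}
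\begin{equation}\label{eq_step_pca}
\delta v_i=\sum_{j\ne i}\frac{v_j^T\hat Cv_i}{\lambda_i-\lambda_j}\,v_j,\qquad
\delta\lambda_i=v_i^T\hat Cv_i-\lambda_i .
\end{equation}
This step uses the unknown solution and serves as our benchmark. Its scale in direction $a$ is described by
\begin{equation}
\varsigma_i(a)^2=\sum_{j\ne i}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}(a^Tv_j)^2,\qquad
\tau_i(a)^2=\varsigma_i(a)^2+(a^Tv_i)^2 .
\end{equation}
For centered Gaussian inputs, $a^T\delta v_i$ has variance $\varsigma_i(a)^2/N$. This is the Cram\'er--Rao bound for $a^Tv_i$ \citep[see][]{And63,KLN20}.

\subsection{PCA with Euclidean Normalization}

We assume, for some $k<n$, $\gamma\in(0,1)$ and $\kappa\ge1$, that
\begin{equation}\label{eq_ass_pca}
\lambda_{i+1}\le(1-\gamma)\lambda_i\quad(i\le k),\qquad
\Ex(a^Tx)^4\le\kappa\,(a^TCa)^2\quad\text{for all }a .
\end{equation}
With a sufficiently large absolute constant $c_0$, the conditions on the parameters are
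\begin{equation}\label{eq_eps}
\frac{c_0\log(nN)}{\gamma}\le T_0\le T,\qquad
\eps^2:=\frac{\kappa\,k^2(r+k^3)\,T}{\gamma^2B}+\frac{k}{\gamma T}\longrightarrow0 .
\end{equation}

\begin{theorem}\label{th_pca}
Assume (\ref{eq_ass_pca}) and (\ref{eq_eps}), with $r$ from (\ref{eq_r}). For $i\le k$, and with a sign that does not depend on $a$,
\begin{align*}
a^T(\pm\hat v_i-v_i-\delta v_i)&=O_P\big(\eps\sqrt{\kappa/N}\;\tau_i(a)\big),\\
\hat\lambda_i-\lambda_i-\delta\lambda_i&=O_P\big(\eps\sqrt{\kappa/N}\;\lambda_i\big).
\end{align*}
\end{theorem}

This is a special case of theorem~\ref{th_svd} below. Parameters satisfying (\ref{eq_eps}) and $T_0\ll T$ exist as soon as
\begin{equation}
N\gg\kappa\,k^2(r+k^3)\,\gamma^{-4}\,\big(k+\log(nN)\big)^2 ,
\end{equation}
and the rule then reads $(1+o(1))N$ samples. For fixed $k,\kappa,\gamma$ the condition is $N\gg r\log^2(nN)$. In that case one may also take $T_0$ and $T$ of order $\log^2(nN)$ and $\log^3(nN)$. This choice uses no knowledge of the distribution and works for $N\gg r\log^6(nN)$.

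For centered Gaussian inputs, $a^T\delta v_i/\varsigma_i(a)$ is an average of $N$ independent products of two independent standard normal variables. If $\tau_i(a)/\varsigma_i(a)$ is bounded, theorem~\ref{th_pca} therefore shows that $\sqrt N\,a^T(\pm\hat v_i-v_i)/\varsigma_i(a)$ is asymptotically standard normal. The Cram\'er--Rao bound is attained with constant one.

\subsection{PCA with Constant Weight Vector Sum}

Let $w=v_i/\one^Tv_i$ and $\hat w=\hat v_i/\one^T\hat v_i$. Suppose in addition that $\sqrt{\kappa/N}\,\tau_i(\one)\ll|\one^Tv_i|$, so that the sum can be distinguished from zero. The vector $b=a-(a^Tw)\one$ is orthogonal to $v_i$, and $a^T(\hat w-w)=b^T\hat v_i/\one^T\hat v_i$. We apply theorem~\ref{th_pca} to $b$ and to $\one$ and obtain
\begin{equation}
a^T(\hat w-w)=\frac{b^T\delta v_i+o_P\big(\sqrt{\kappa/N}\,\varsigma_i(b)\big)}{\one^Tv_i}.
\end{equation}
The leading term is the exact Newton step for the constant-sum constraint.

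\subsection{Necessary Sample Size and Batch PCA}

For the next two statements let $k=1$, $n=d+2$ and $0<s\le1/2$. We consider $\lambda_1$ and the ratio $\vartheta=e_2^Tv_1/e_1^Tv_1$, which does not depend on the normalization of $v_1$.

\begin{theorem}\label{th_lower}
For all $d$, $s$ and $N$ there is a finite family of centered Gaussian distributions with $\gamma=1/3$, $r\le3+s^2d$, $1\le\lambda_1\le2$ and $|e_1^Tv_1|\ge1/2$ that has the following property. Every estimator of $\vartheta$ from $N$ samples has, on some member of the family and with probability at least $0.4$, an error of at least
\[
\tfrac1{400}\min\big(1,\sqrt{s^2d}/N\big).
\]
The same holds for estimators of $\lambda_1$.
\end{theorem}

The proof is given in appendix~\ref{app_lower}. On this family, the error is of larger order than $N^{-1/2}$ if $1\ll N\ll s^2d$. Theorem~\ref{th_pca} gives the error $O_P(N^{-1/2})$ if $N\gg(3+s^2d)\log^2(nN)$. The dependence on $r$ is thus sharp up to the logarithmic factor, for every tail level $s$.

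\begin{theorem}\label{th_batch}
There is an input distribution with $C=\diag(1,\frac12,sI_d)$ and $\kappa=6$ that has the following property. If $sd\ll N\ll(sd)^2$, then with probability tending to one the principal eigenpair of $\hat C$ estimates both $\vartheta$ and $\lambda_1$ with errors of at least $sd/(2N)\gg N^{-1/2}$.
\end{theorem}

The example is presented in appendix~\ref{app_batch}. For $s=1/2$, the online rule is direction-wise efficient for $N\gg d\log^2(dN)$, whereas batch PCA fails for $d\ll N\ll d^2$. For $s=d^{-1/2}$, the online rule needs only $N\gg\log^2(dN)$, whereas batch PCA still fails for $\sqrt d\ll N\ll d$. No rescaling of the batch eigenvector repairs this, since $\vartheta$ is a ratio.

\section{SVD}

\subsection{SVD Newton Step}

We pad the shorter input with zeros, so that both inputs have dimension $n>k$. Let $A=\Ex\,yx^T=\sum_j\sigma_ju_jv_j^T$ be a full SVD with $\sigma_1\ge\sigma_2\ge\dots$, and let $\hat A$ be the average of $yx^T$ over the $N$ samples. We linearize $\hat Av=\sigma u$ and $\hat A^Tu=\sigma v$ at $(u_i,v_i,\sigma_i)$ and $\hat A=A$, keeping unit lengths. This gives the exact Newton step
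\begin{equation}\label{eq_step_svd}
\delta u_i=\sum_{j\ne i}\frac{\sigma_i\,u_j^T\hat Av_i+\sigma_j\,u_i^T\hat Av_j}{\sigma_i^2-\sigma_j^2}\,u_j,\qquad
\delta\sigma_i=u_i^T\hat Av_i-\sigma_i .
\end{equation}
The step $\delta v_i$ is obtained by exchanging the two inputs.

We assume $\sigma_k>0$ and
\begin{equation}\label{eq_gap}
\sigma_{i+1}\le(1-\gamma)\sigma_i\qquad(i\le k).
\end{equation}
Choose positive noise levels $s_j$ with $s_j=\sigma_j$ for $j\le k$ and $\sigma_j\le s_j\le\sigma_k$ for $j>k$. We assume that, for some $\kappa\ge1$ and all $a,b$,
\begin{equation}\label{eq_moment}
\var(a^Ty\,x^Tb)\le\kappa\sum_js_j(a^Tu_j)^2\sum_js_j(b^Tv_j)^2 .
\end{equation}
For example, let both inputs have kurtosis at most $\kappa_0$ in every direction. Let their covariance matrices be at most $\sum_{i\le k}\sigma_iu_iu_i^T+\nu\sigma_kI$ and $\sum_{i\le k}\sigma_iv_iv_i^T+\nu\sigma_kI$, as in a model with $k$ shared factors. Then (\ref{eq_moment}) holds with $s_j=\sigma_k$ for $j>k$ and $\kappa=\kappa_0(1+\nu)^2$, for any value of $\sigma_1/\sigma_k$. We put
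\begin{equation}\label{eq_tau}
d_j=\min\Big(1,\frac{s_j}{\sigma_k}\Big),\quad r=\sum_jd_j^2,\quad
\tau_i(a)^2=(a^Tu_i)^2+\sum_{j\ne i}\frac{s_is_j\,(a^Tu_j)^2}{(\sigma_i-\sigma_j)^2}.
\end{equation}

\begin{theorem}\label{th_svd}
Assume (\ref{eq_gap}), (\ref{eq_moment}) and (\ref{eq_eps}), with $r$ and $\tau_i$ from (\ref{eq_tau}). For $i\le k$, and with a sign that does not depend on $a$,
\begin{align*}
a^T(\pm\hat u_i-u_i-\delta u_i)&=O_P\big(\eps\sqrt{\kappa/N}\;\tau_i(a)\big),\\
\hat\sigma_i-\sigma_i-\delta\sigma_i&=O_P\big(\eps\sqrt{\kappa/N}\;\sigma_i\big).
\end{align*}
The same holds for $\hat v_i$, with the roles of $u_j$ and $v_j$ exchanged.
\end{theorem}

For $y=x$, the kurtosis bound in (\ref{eq_ass_pca}) and the Cauchy--Schwarz inequality give (\ref{eq_moment}) with $s_j=\lambda_j$, and (\ref{eq_step_svd}) reduces to (\ref{eq_step_pca}). The proof below uses no independence between $U_0$ and $V_0$, so it also proves theorem~\ref{th_pca}.

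\subsection{Transformation of the Rule}

After orthogonal transformations of both inputs we have $u_j=v_j=e_j$ and $A=\Sigma=\diag(\sigma_j)$. Let
\[
S=\diag(s_j),\quad D=\diag(d_j),\quad \Sigma_\bullet=\diag(\sigma_1,\dots,\sigma_k),\quad E=(e_1,\dots,e_k),\quad\theta=\kappa/B .
\]
For an $n\times k$ matrix $Y$, let $[Y]=E^TY$ be its top block. The operator $\low$ keeps the entries strictly below the diagonal, and $\upp$ keeps the others. We write $\hat A_t=\Sigma+S^{1/2}Z_tS^{1/2}$. The matrices $Z_t$ are independent and centered, and (\ref{eq_moment}) becomes
\begin{equation}\label{eq_Z}
\Ex(a^TZ_tb)^2\le\theta\,|a|^2|b|^2 .
\end{equation}

We say that $W$ has \emph{coordinates} $\Delta$ if $S^{-1/2}W\sim E+\Delta$ with $\Delta=\low\Delta$. Equivalently,
\begin{equation}\label{eq_Gamma}
W\sim E+\Gamma,\qquad \Gamma=S^{1/2}\Delta\Sigma_\bullet^{-1/2}.
\end{equation}
Without noise, one step maps $\Delta$ to $\cA\Delta:=\Sigma\Delta\Sigma_\bullet^{-1}$. This multiplies the entry $(j,i)$, $j>i$, by $\sigma_j/\sigma_i\le1-\gamma$.

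A run consists of two \emph{chains}, namely $V_0,U_1,V_2,\dots$ and $U_0,V_1,U_2,\dots$. Each chain uses the noise matrices alternately with and without transposition. Since (\ref{eq_Z}) is invariant under transposition, we simply write $Z_t$ and $\hat A_t$ when we discuss a single chain.

\begin{proposition}\label{prop_chain}
Under the assumptions of theorem~\ref{th_svd}, each chain has a reference sequence $\Delta_t=\low\Delta_t$, depending only on $Z_1,\dots,Z_t$, such that
\begin{equation}\label{eq_rec}
\Delta_t=\cA\Delta_{t-1}+\low(Z_tE)+M_t+\Psi_t .
\end{equation}
The $M_t$ are martingale differences. For all $t$, all $i\le k$ and all deterministic unit vectors $a$,
\begin{equation}\label{eq_bounds}
\Ex(a^T\Delta_te_i)^2\lesssim\frac\theta\gamma,\qquad
\Ex(a^TM_te_i)^2\lesssim\frac{kr\theta^2}\gamma,\qquad
\Ex|a^T\Psi_te_i|\lesssim k^2\theta .
\end{equation}
With probability tending to one, the following holds at all times $T_0\le t\le T_0+T$ that the chain reaches.
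\begin{enumerate}
\item[(a)] The chain has coordinates $\tilde\Delta_t$, and $\|\tilde\Delta_t-\Delta_t\|\le(nN)^{-3}$.
\item[(b)] For $t>T_0$, the upper triangular matrix $\tilde R_t$ in $\hat A_t(E+\tilde\Gamma_{t-1})=(E+\tilde\Gamma_t)\tilde R_t$ satisfies
\[
\tilde R_{t,ii}/\sigma_i=1+Z_{t,ii}+m_{t,i}+\psi_{t,i}+O(1/N)\in[\tfrac12,2].
\]
\end{enumerate}
Here the $m_{t,i}$ are martingale differences, and $m_{t,i}$ and $\psi_{t,i}$ obey the second and third bound in (\ref{eq_bounds}), respectively.
\end{proposition}

The reference sequence is constructed in appendix~\ref{app_stab}. Statements (a) and (b) are proved in appendix~\ref{app_start}.

\subsection{Averaging}

Consider one main run. Let $\Delta^u_t,\Delta^v_t$ be the reference coordinates belonging to $U_t,V_t$, and let a bar denote the average over $T_0<t\le T_0+T$. Averaging (\ref{eq_rec}) gives
\begin{equation}\label{eq_avg}
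\bar\Delta^u=\cA\bar\Delta^v+\low(\bar ZE)+\Xi^u,\qquad
\bar\Delta^v=\cA\bar\Delta^u+\low(\bar Z^TE)+\Xi^v .
\end{equation}
Here $\Xi^u=\bar M^u+\bar\Psi^u+\cA(\Delta^v_{T_0}-\Delta^v_{T_0+T})/T$, and $\Xi^v$ is analogous. Both chains have the same filtration, so the terms of $\bar M^u$ are uncorrelated. Since $\theta/T=2\kappa/N$, we obtain from (\ref{eq_bounds}) and (\ref{eq_eps}), for unit vectors $a$ and either $\Xi$,
\begin{equation}\label{eq_Xi}
\Ex|a^T\Xi e_i|\lesssim\sqrt{\frac\theta T}\left(\sqrt{\frac{kr\theta}\gamma}+\sqrt{k^4\theta T}+\frac1{\sqrt{\gamma T}}\right)
\lesssim\frac{\eps}{\sqrt k}\sqrt{\frac\kappa N}.
\end{equation}
For $j>i$ and $\varrho=\sigma_j/\sigma_i$, the solution of (\ref{eq_avg}) is
\begin{equation}
\bar\Gamma^u_{ji}=\frac{\sqrt{s_j/\sigma_i}}{1-\varrho^2}\,\big(\bar Z_{ji}+\varrho\bar Z_{ij}+\Xi^u_{ji}+\varrho\,\Xi^v_{ji}\big).
\end{equation}
The terms in $\bar Z$ form exactly the coefficient $\Omega_{ji}$ of $u_j$ in (\ref{eq_step_svd}), computed from the samples of this run. The prefactor is at most $\sqrt{s_is_j}/(\sigma_i-\sigma_j)$. We absorb it into the test vector in (\ref{eq_Xi}) and get
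\begin{equation}\label{eq_lowerpart}
\Ex\Big|\sum_{j>i}a_j(\bar\Gamma^u_{ji}-\Omega_{ji})\Big|\lesssim\frac\eps{\sqrt k}\sqrt{\frac\kappa N}\,\tau_i(a).
\end{equation}
For $j<i$ we use $\Omega_{ji}=-\Omega_{ij}$ and apply (\ref{eq_lowerpart}) to column $j$ with the test vector $e_i$. We have $\tau_j(e_i)=\tau_i(e_j)$ and $\sum_{j<i}|a_j|\tau_i(e_j)\le\sqrt k\,\tau_i(a)$. Finally we average over the two main runs. With $\hat\Gamma=\frac12(\bar\Gamma^u+\bar\Gamma'^u)$, this yields
\begin{equation}\label{eq_linear}
a^T(\hat\Gamma-E[\hat\Gamma]^T)e_i=a^T\delta u_i+O_P\big(\eps\sqrt{\kappa/N}\,\tau_i(a)\big).
\end{equation}

\subsection{Effect of the Linear Constraints}

We now show that the output is $E+\hat\Gamma-E[\hat\Gamma]^T$ up to terms of size
\[
h=k\sqrt{r+k^3}\;\theta/\gamma .
\]
By (\ref{eq_eps}) we have $1/N\le h\lesssim\eps\sqrt{\kappa/N}$ and $Th\le\eps^2$. We drop the superscript $u$.

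To keep the spread of the singular values out of the estimates, we use the weighted norms
\[
\|H\|_*^2=\sum_{l,i\le k}w_{li}^2H_{li}^2,\quad w_{li}^2=\max\Big(\frac{\sigma_l}{\sigma_i},\frac{\sigma_i}{\sigma_l}\Big),\qquad
|a|_i^2=\sum_ja_j^2\min\Big(\frac{s_j}{\sigma_i},\frac{\sigma_i}{s_j}\Big).
\]
The first norm is invariant under transposition. It is submultiplicative because $w_{li}\le w_{lj}w_{ji}$. The second satisfies $|a|_i\le\tau_i(a)$ and $|a|_l\le w_{li}|a|_i$. In this subsection, $O$-terms for $k\times k$ matrices refer to $\|\cdot\|_*$.

Let $\Gamma$ and $\Gamma'$ belong to reference sequences of two \emph{different} runs, at any two times. Then
\begin{equation}\label{eq_cross}
\Ex\|[\Gamma]\|_*^2\lesssim h,\qquad \Ex\|\Gamma'^T\Gamma\|_*\lesssim h .
\end{equation}
The first bound follows from $\|[\Gamma]\|_*=\|[\Delta]\|$. For the second, we write
\[
w_{li}(\Gamma'^T\Gamma)_{li}=\sum_{j>\max(l,i)}\frac{s_j}{\min(\sigma_l,\sigma_i)}\,\Delta'_{jl}\Delta_{ji}.
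\]
The coefficient of the $j$th term is at most $d_j$. We condition on $\Delta'$ and apply (\ref{eq_bounds}), first to $\Delta$ and then to $\Delta'$. The second moment of the sum is $O(r\theta^2/\gamma^2)$, which proves (\ref{eq_cross}).

For every $k\times k$ matrix $H$, the Cauchy--Schwarz inequality also gives
\begin{equation}\label{eq_test}
|a^TEHe_i|\le|a|_i\|H\|_*,\qquad |a^T\Gamma He_i|\le g\,\|H\|_*,\qquad \Ex g^2\lesssim h\,|a|_i^2 .
\end{equation}
Here $g^2=\sum_l(a^T\Gamma e_l)^2/w_{li}^2$, and we have used $\Ex(a^T\Gamma e_l)^2\lesssim|a|_l^2\theta/\gamma$.

From now on we work on the event where proposition~\ref{prop_chain} holds for all chains of the three runs. By part (a) and $\Ex\|\Delta_t\|^2\lesssim n$, the estimates (\ref{eq_linear})--(\ref{eq_test}) remain valid on this event for the actual coordinates. We use these and omit the tilde.

\paragraph{Constraint from the pilot run.}
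Let $Q_u\sim E+\Gamma^\circ$, and put
\[
h_t=\|[\Gamma^\circ]\|_*^2+\|[\Gamma_t]\|_*^2+\|\Gamma^{\circ T}\Gamma_t\|_* .
\]
By (\ref{eq_cross}), the average of the $h_t$ is $O_P(h)$ and their maximum is $O_P(Th)=o_P(1)$. We have
\[
(E+\Gamma^\circ)^T(E+\Gamma_t)=I+[\Gamma^\circ]^T+[\Gamma_t]+\Gamma^{\circ T}\Gamma_t .
\]
By lemma~\ref{lem_lu} in appendix~\ref{app_lu}, the upper factor of this matrix is $I+[\Gamma^\circ]^T+O(h_t)$. Together with (\ref{eq_equiv}), this gives
\begin{equation}\label{eq_Ut}
U_t=(E+\Gamma_t)(I+H_t)\,G,\qquad H_t=O(h_t)\qquad(T_0\le t\le T_0+T).
\end{equation}
The matrices $H_t$ and $G$ are upper triangular, and $G$ depends only on the pilot run. Hence $\bar U=WG$ and $\bar U'=W'G$, where $W$ is the average of $(E+\Gamma_t)(I+H_t)$ and $W'$ is the same average in the second main run.

\paragraph{Constraint from the other main run.}
We expand $W'^TW$ as an average over pairs of times. By (\ref{eq_cross}),
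\[
W'^TW=I+[\bar\Gamma']^T+[\bar\Gamma]+O_P(h),
\]
and both first-order terms are $O_P(\sqrt h)$. Let $R$ and $R'$ be the upper factors of $W'^TW$ and $W^TW'$. Lemma~\ref{lem_lu} gives
\[
R^{-1}=I-[\bar\Gamma']^T+O_P(h),\qquad R'^{-1}=I-[\bar\Gamma]^T+O_P(h).
\]
Put $P=WR^{-1}$ and $P'=W'R'^{-1}$. Multiplying the three expansions shows that $P'^TP=I+O_P(h)$.

The matrix $P$ is the average of $(E+\Gamma_t)(I+\hat H_t)$, where $\hat H_t=(I+H_t)R^{-1}-I$. The average of $\hat H_t$ is $-[\bar\Gamma']^T+O_P(h)$, and the average of $\|\hat H_t\|_*^2$ is $O_P(h)$. We apply (\ref{eq_test}), with the Cauchy--Schwarz inequality in $t$ for the terms $\Gamma_t\hat H_t$, and obtain
\begin{equation}\label{eq_P}
a^TPe_i=a^T(E+\bar\Gamma-E[\bar\Gamma']^T)e_i+O_P(h|a|_i).
\end{equation}
The same holds for $P'$ with the two runs exchanged.

By (\ref{eq_equiv}), the two matrices in step 5 are $P\diag(G)^{-1}$ and $P'\diag(G)^{-1}$. Their common diagonal factor cancels in (\ref{eq_output}) up to a sign, so
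\[
\pm\hat u_i=(1+O_P(h))\,\tfrac12(P+P')e_i .
\]
Equation (\ref{eq_Z}) gives $\Ex(a^T\delta u_i)^2\le4\kappa\tau_i(a)^2/N$, and thus $a^T(u_i+\delta u_i)=O_P(\tau_i(a))$. Now (\ref{eq_P}) and (\ref{eq_linear}) prove the claim for $\hat u_i$. The claim for $\hat v_i$ follows by symmetry.

\subsection{Scalar Estimates}

We insert (\ref{eq_Ut}) and its counterpart for $V_{t-1}$ into step 3 and compare the diagonals of the triangular factors. This gives
\[
\sigma_{t,i}=\frac{G^v_{ii}}{G^u_{ii}}\,\tilde R_{t,ii}\,\big(1+O(h^u_t+h^v_{t-1})\big).
\]
For $\rho_{t,i}$ the same formula holds with $u$ and $v$ exchanged. We average using proposition~\ref{prop_chain}(b), and bound the averages of $m_{t,i}$ and $\psi_{t,i}$ as in (\ref{eq_Xi}). Both $\bar\sigma_iG^u_{ii}/G^v_{ii}$ and $\bar\rho_iG^v_{ii}/G^u_{ii}$ are then equal to
\[
\sigma_i+\delta\sigma_i+O_P\big(\eps\sqrt{\kappa/N}\,\sigma_i\big).
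\]
They are positive with probability tending to one, and their geometric mean $\hat\sigma_i$ lies between them. This completes the proof of theorem~\ref{th_svd}.\qed

\section{Discussion}

\subsection{Approximate Jacobian and Choice of Constraint}

The approximation of the Jacobian in (\ref{eq_sumrule}) costs nothing to first order. It changes the relaxation speed in direction $j$ to $1-\sigma_j/\sigma_i$, and the average (\ref{eq_avg}) then applies the exact inverse Jacobian to the noise. The inverse is never stored.

All constraints produce the same nested subspaces in (\ref{eq_run}), so their choice may look like a matter of convenience. It matters once individual vectors are extracted. Euclidean orthonormalization multiplies an error matrix by itself, and the size of $\Gamma^T\Gamma$ is governed by the sum of the tail eigenvalues. A linear constraint taken from independent data produces $\Gamma'^T\Gamma$ instead. By (\ref{eq_cross}), its size is governed by the square root of the sum of their squares. The failure of batch PCA in appendix~\ref{app_batch} comes from a product of the first kind.

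Accordingly, $\hat v_i$ estimates the unit eigenvector but need not have unit length itself. Its length can be large when $N\ll r_1$.

\subsection{Limitations}

The theorems concern the mini-batch rule of section~\ref{sec_rule}, in exact arithmetic and with independent inputs. We make no claim for the rule that changes its weights after every sample. The bounds hold in probability for each direction chosen independently of the data. They do not hold for all directions simultaneously, as the previous remark on the length shows.

All of the first $k$ gaps must be positive. We do not claim that the powers of $k$, $\gamma$ and the logarithm are optimal. Theorem~\ref{th_lower} is a worst-case statement for PCA. For SVD, the constant $\kappa$ also reflects input variance that is large compared with the cross-covariance, and we have not proved a matching bound for this dependence.

\section{Conclusion}

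For independent inputs with bounded kurtosis and a fixed number of well-separated leading eigenvalues, the worst-case sample size for direction-wise efficient PCA is $r$, up to logarithmic factors. An averaged coupled rule with linear constraints reaches it in one pass with memory $O(nk)$, for any eigenvalue spread, and also in cases where batch PCA fails. Under the moment condition (\ref{eq_moment}), the same rule reproduces the exact Newton step for SVD to first order.

\appendix

\section{Triangular Factorization near the Identity}\label{app_lu}

The following standard fact is needed with constants that do not depend on $k$ or on the weights.

\begin{lemma}\label{lem_lu}
Equip the $k\times k$ matrices with the Frobenius norm or with $\|\cdot\|_*$. If $H$ has norm at most $1/8$, then $I+H$ has an upper factor $R$. It is a $2$-Lipschitz function of $H$, and in the chosen norm
\[
R=I+\upp H+O(\|H\|^2),\qquad R^{-1}=I-\upp H+O(\|H\|^2).
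\]
\end{lemma}

\begin{proof}
The equation $I+H=(I+\low Y)(I+\upp Y)$ is equivalent to $Y=H-\low Y\,\upp Y$. Both norms are submultiplicative, and neither is increased by $\low$ or $\upp$. The right-hand side therefore maps the ball of radius $1/4$ into itself and contracts by the factor $1/2$. Its fixed point is $2$-Lipschitz in $H$. Hence $\|Y\|\le2\|H\|$ and $\|Y-H\|\le4\|H\|^2$. The Neumann series gives the expansion of $R^{-1}$.
\end{proof}

\section{Stability Analysis of the Reference Sequence}\label{app_stab}

Put $\Phi_t=S^{-1/2}\hat A_tS^{1/2}=\Sigma+Z_tS$ and $c=1/20$. The reference sequence follows the chain started at the solution, $\Delta_0=0$, except for a modification on rare events. By (\ref{eq_eps}), both $(kr+k^4)\theta/\gamma$ and $(kr+k^4)\theta T$ tend to zero. We write $\Ex_{t-1}$ for the expectation given the past.

\paragraph{One step.}
Let $\Delta=\Delta_{t-1}$, $X=E+\Delta$ and $\mu_{t-1}=\|D\Delta\|$. If $\mu_{t-1}>c$, we set $M_t$, $\Psi_t$, $m_{t,i}$ and $\psi_{t,i}$ to zero and define $\Delta_t$ by (\ref{eq_rec}). Otherwise we write
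\[
\Phi_tX\Sigma_\bullet^{-1}=\cA X+F_t,\qquad F_t=Z_t(E+S\Delta\Sigma_\bullet^{-1}),\qquad K=[\cA X].
\]
The matrix $K$ is unit lower triangular, with $\|K-I\|\le\mu_{t-1}$. Since $s_j/\sigma_i\le d_j$ for $j>i$, we also have $\|S\Delta\Sigma_\bullet^{-1}\|\le\mu_{t-1}$. This is the reason why only the $D$-weighted error has to be small. For a unit vector $a$, equation (\ref{eq_Z}) gives
\begin{equation}\label{eq_F}
\Ex_{t-1}|a^TF_t|^2\lesssim k\theta,\qquad
\Ex_{t-1}\|[F_t]\|^2\lesssim k^2\theta,\qquad
\Ex_{t-1}\|DF_t\|^2\lesssim kr\theta .
\end{equation}
We define $M_t$ by
\[
\low(Z_tE)+M_t=F_t-(\cA X)\upp(K^{-1}[F_t]).
\]
The right-hand side is linear in $Z_t$. It is strictly lower triangular, since its top block is $K\low(K^{-1}[F_t])$. Explicitly,
\[
M_t=\low(F_t-Z_tE)-E\upp\big((K^{-1}-I)[F_t]\big)-(\cA\Delta)\upp(K^{-1}[F_t]).
\]
Put $\alpha=|a^T\cA\Delta|$. Within one column, $\low$ and $\upp$ act as coordinate projections. So each of the three terms of $a^TM_te_i$ has the form $b^TZ_tb'$, where $b,b'$ are determined by the past and $|b||b'|\lesssim\mu_{t-1}+\alpha$. Therefore
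\begin{equation}\label{eq_M}
\Ex_{t-1}M_t=0,\qquad \Ex_{t-1}(a^TM_te_i)^2\lesssim\theta(\mu_{t-1}^2+\alpha^2).
\end{equation}
For the same reason, $m_{t,i}=(K^{-1}[F_t])_{ii}-Z_{t,ii}$ is a martingale difference with conditional variance $O(\theta\mu_{t-1}^2)$.

If $\|[F_t]\|>c/k$, we set $\Psi_t=0$ and $\psi_{t,i}=0$. Otherwise, by lemma~\ref{lem_lu}, the matrix $K+[F_t]=K(I+K^{-1}[F_t])$ has the upper factor
\[
R_t=I+\upp(K^{-1}[F_t])+O(\|[F_t]\|^2).
\]
We then choose $\Psi_t$ and $\psi_{t,i}$ such that
\[
E+\Delta_t=(\cA X+F_t)R_t^{-1},\qquad R_{t,ii}=1+Z_{t,ii}+m_{t,i}+\psi_{t,i}.
\]
This gives $|\psi_{t,i}|\lesssim\|[F_t]\|^2$ and
\[
|a^T\Psi_te_i|\lesssim\big((1+\alpha)\|[F_t]\|+|a^TF_t|\big)\,\|[F_t]\| .
\]
We apply (\ref{eq_F}). For the second moment we bound the last factor by $c/k$. The result is
\begin{equation}\label{eq_Psi}
\Ex_{t-1}|a^T\Psi_te_i|\lesssim k^2\theta(1+\alpha),\qquad
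\Ex_{t-1}(a^T\Psi_te_i)^2\lesssim\theta(1+\alpha^2).
\end{equation}

\paragraph{Moments.}
We square (\ref{eq_rec}) and take conditional expectations. Only $\Psi_t$ contributes to the cross term with $\cA\Delta$, which we bound by $2bb'\le\gamma b^2+b'^2/\gamma$. Since $k^4\theta\le\gamma$, we obtain in all cases
\begin{equation}\label{eq_drift}
\Ex_{t-1}(a^T\Delta_te_i)^2\le(1+\gamma)\big(a^T(\cA\Delta)e_i\big)^2+O\big(\theta(1+\alpha^2)\big).
\end{equation}
Let $\omega_t^2$ be the supremum of $\Ex(a^T\Delta_te_i)^2$ over $i$ and unit vectors $a$. In each column, the action of $\cA$ can be moved to the test vector, whose length shrinks by at least the factor $1-\gamma$. Hence $\Ex\alpha^2\le k\omega_{t-1}^2$, and
\[
\omega_t^2\le\big(1-\gamma+O(k\theta)\big)\omega_{t-1}^2+O(\theta).
\]
It follows that $\omega_t^2\lesssim\theta/\gamma$, $\Ex\alpha^2\lesssim k\theta/\gamma\le1$ and $\Ex\mu_t^2\lesssim kr\theta/\gamma$. With (\ref{eq_M}) and (\ref{eq_Psi}), this proves (\ref{eq_bounds}) and the bounds for $m_{t,i}$ and $\psi_{t,i}$.

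\paragraph{The modification is rare.}
Let $\cG_t$ be the event that $\mu_l\le c$ and $\|[F_l]\|\le c/k$ for all $l\le t$. Take $a=e_j$ in (\ref{eq_drift}), multiply by $d_j^2$, and sum over $j$ and $i$. This gives $\Ex_{t-1}\mu_t^2\le\mu_{t-1}^2+\iota_t$, with $\iota_t\ge0$ and $\Ex\iota_t\lesssim kr\theta$.

We stop when $\mu_t$ first exceeds $c$. By optional stopping and Markov's inequality, this happens up to time $T_0+T\le2T$ with probability $O(kr\theta T)$. By (\ref{eq_F}), the condition on $[F_l]$ fails earlier with probability $O(k^4\theta T)$. So $\cG_{T_0+T}$ has probability tending to one. On $\cG_t$ we have $E+\Delta_t\sim\Phi_t\cdots\Phi_1E$.

\section{Convergence from a Random Start}\label{app_start}

Let $G$ now denote the Gaussian start of the chain. Its state $W_t$ satisfies $S^{-1/2}W_t\sim\Phi_t\cdots\Phi_1S^{-1/2}G$. Fix $p\le k$ and partition all matrices after the index $p$, with block indices $1$ and $2$. Then $S_1=\Sigma_1$ and $S_2\le\sigma_pD_2$.

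\paragraph{Block triangular form.}
On $\cG_t$, the first $p$ columns of $E+\Delta_t$ span the column space of $\binom I{\Lambda_t}$, where $\|D_2\Lambda_t\|\le1$ and $\|\Lambda_t\|\le2\|\Delta_t\|$. The last column of $\binom I{\Lambda_t}$ is the $p$th column of $E+\Delta_t$. We have
\[
\Phi_t\pmat{I\\\Lambda_{t-1}}=\pmat{I+F'\\\Lambda^0+F''}S_1,\qquad\Lambda^0=\Sigma_2\Lambda_{t-1}S_1^{-1}.
\]
Here $\binom{F'}{F''}$ consists of the first $p$ columns of $F_t$, multiplied by the inverse of the leading $p\times p$ block of $K$. It is conditionally centered, and $\|F'\|\le2\|[F_t]\|$. From $\Lambda_t-\Lambda^0=(F''-\Lambda^0F')(I+F')^{-1}$ we get, on $\cG_t$,
\begin{equation}\label{eq_Lambda}
\|D_2(\Lambda_t-\Lambda^0)\|\lesssim\min(1,\|DF_t\|).
\end{equation}
Block multiplication shows that
\[
\pmat{I&0\\-\Lambda_t&I}\Phi_t\pmat{I&0\\\Lambda_{t-1}&I}=\pmat{\cU_t&*\\0&\cV_t},
\]
where
\[
\cU_t=(I+F')S_1,\qquad\cV_t=(\Sigma_2S_2^{-1}+Z_{t,22}-\Lambda_tZ_{t,12})S_2 .
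\]
Let $\cU=\cU_t\cdots\cU_1$ and $\cV=\cV_t\cdots\cV_1$, and let $\binom{G_1}{G_2}$ be the first $p$ columns of $G$. We multiply the block identities and use $\Lambda_0=0$. The first $p$ columns of $S^{-1/2}W_t$ then span the column space of $\binom I{\tilde\Lambda_t}$, with
\begin{equation}\label{eq_diff}
\tilde\Lambda_t-\Lambda_t=\big(\cV S_2^{-1/2}G_2\big)\,(G_1+G')^{-1}\,\big(S_1^{1/2}\cU^{-1}\big).
\end{equation}
The matrix $G'$ depends only on $G_2$ and on the data. We bound the three factors separately.

\paragraph{Middle factor.}
Given everything else, the signed distance of a row of $G_1+G'$ from the span of the other rows is Gaussian with variance one. The sum of the inverse squared distances is $\|(G_1+G')^{-1}\|^2$. So the inverse exists almost surely, and its norm exceeds $b$ with probability at most $p^{3/2}/b$.

\paragraph{Right factor.}
Let $w$ be a row vector determined by the past. On $\cG_t$,
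\[
|w(I+F')^{-1}|^2\le|w-wF'|^2+O(|w|^2\|F'\|^2).
\]
The right-hand side is nonnegative, and on $\cG_{t-1}$ its conditional mean is at most $(1+O(k^2\theta))|w|^2$. We apply this successively to the rows of $S_1^{1/2}\cU_1^{-1}\cdots\cU_t^{-1}$ and obtain
\begin{equation}\label{eq_right}
\Ex\big(\|S_1^{1/2}\cU^{-1}\|^2\,1_{\cG_t}\big)\le p\,\sigma_p^{1-2t}\big(1+O(k^2\theta)\big)^t .
\end{equation}

\paragraph{Left factor.}
For a column $g$ of $G_2$, put $z_t=S_2\cV_t\cdots\cV_1S_2^{-1/2}g$, so that $\Ex|z_0|^2\le n\sigma_p$. With $f=Z_t\binom0{z_{t-1}}$ we have
\[
z_t=z'-S_2(\Lambda_t-\Lambda^0)f_1,\qquad z'=\Sigma_2z_{t-1}+S_2(f_2-\Lambda^0f_1).
\]
The second term of $z'$ is conditionally centered and has norm $O(\sigma_p|Df|)$. Moreover, $\Ex_{t-1}|Df|^2\le r\theta|z_{t-1}|^2$. By (\ref{eq_Lambda}), on $\cG_t$,
\[
|z_t|^2\le|z'|^2+O\Big(\sigma_p^2\big(|z_{t-1}|\,\|DF_t\|\,|Df|+|Df|^2\big)\Big).
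\]
By (\ref{eq_F}), on $\cG_{t-1}$ the conditional mean of this nonnegative bound is at most $\sigma_p^2((1-\gamma)^2+O(kr\theta))|z_{t-1}|^2$. Therefore
\begin{equation}\label{eq_left}
\Ex\big(|z_{t-1}|^2\,1_{\cG_{t-1}}\big)\le n\,\sigma_p^{2t-1}\big((1-\gamma)^2+O(kr\theta)\big)^{t-1}.
\end{equation}
The corresponding column of the left factor in (\ref{eq_diff}) has norm at most
\[
\big(1+\|Z_t\|(1+2\|\Delta_t\|)\big)\,|z_{t-1}| ,
\]
where $\Ex\|Z_t\|^2\le n^2$ and $\Ex\|\Delta_t\|^2\lesssim n$.

\paragraph{Conclusion.}
The powers of $\sigma_p$ in (\ref{eq_right}) and (\ref{eq_left}) cancel. The product of the two remaining growth rates is eventually at most $1-\gamma/2$. We apply Markov's inequality to each quantity with failure probability $(nN)^{-2}$, and take a union bound over the at most $nN$ pairs $(p,t)$. With probability tending to one,
\[
\|\tilde\Lambda_t-\Lambda_t\|\le(nN)^{O(1)}e^{-\gamma t/4}\qquad\text{for all }p\le k,\ 1\le t\le T_0+T .
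\]
All leading blocks of $S^{-1/2}W_t$ are invertible, so $\tilde\Delta_t$ exists. Its $p$th column is given by the last column of $\tilde\Lambda_t$. For sufficiently large $c_0$ this proves proposition~\ref{prop_chain}(a).

For part (b), note that $\tilde R_{t,ii}/\sigma_i$ is the $i$th diagonal entry of the upper factor of $[\Phi_t(E+\tilde\Delta_{t-1})\Sigma_\bullet^{-1}]$. This matrix differs from $K+[F_t]$ by at most $(1+\|Z_t\|)(nN)^{-3}$, which is $O(1/N)$ on the event above. Since $\|K+[F_t]-I\|\le1/10$, the Lipschitz statement of lemma~\ref{lem_lu} applies. It gives $\tilde R_{t,ii}/\sigma_i=R_{t,ii}+O(1/N)\in[\frac12,2]$.\qed

\section{Lower Bound for Arbitrary Estimators}\label{app_lower}

We prove theorem~\ref{th_lower} by the mixture method \citep[see][]{IS03}. Let $\xi_1,\xi_2$ be centered Gaussian variables with variances $1$ and $\frac12$, and let $g$ be standard Gaussian in dimension $d$, all independent. For $u\in\{\pm d^{-1/2}\}^d\cup\{0\}$ we put
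\[
x=\big(\xi_1,\ \xi_2,\ \sqrt s\,g+\phi(\xi_1+\xi_2)u\big),\qquad\phi^2=\tfrac1{100}\min\big(1,s\sqrt d/N\big).
\]
For $u=0$ we have $\lambda_1=1$ and $\vartheta=0$. For $u\ne0$, the covariance matrix acts on the span of $e_1,e_2,(0,0,u)$ as
\[
\pmat{1&0&\phi\\0&\frac12&\frac12\phi\\\phi&\frac12\phi&s+\frac32\phi^2},
\]
and as $s$ times the identity on the complement. It is within $0.13$ of the covariance for $u=0$ in operator norm. The principal submatrix with indices $1,3$ shows that $\lambda_1\ge1+\phi^2$.

It follows that $\lambda_1\le1.13$, $\lambda_2\le0.63$ and $r\le3+s^2d$. The part of $v_1$ orthogonal to $e_1$ has length at most $0.26$. The first two rows of the eigen equation give $\vartheta=(\lambda_1-1)/(2\lambda_1-1)\ge\phi^2/2$.

The $N$ pairs $(\xi_1,\xi_2)$ have the same law for all $u$, so we condition on them. Let $b$ be the sum of $(\xi_1+\xi_2)^2$ over the sample. With probability at least $0.9$ we have $b\le15N$. In that case, the $\chi^2$-divergence of the uniform mixture over $u\ne0$ from the law for $u=0$ satisfies
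\[
1+\chi^2=\Ex_{u,u'}\exp\Big(\frac{\phi^2b}{s}u^Tu'\Big)=\cosh^d\Big(\frac{\phi^2b}{sd}\Big)\le\exp\Big(\frac{\phi^4b^2}{2s^2d}\Big)\le1.02 .
\]
The unconditional total variation distance is therefore at most $0.1+\frac12\sqrt{0.02}<0.2$. Every test between the two hypotheses errs with probability at least $0.4$ under one of them. An estimate of $\vartheta$ or of $\lambda_1$ with error below $\phi^2/4$ decides the test correctly. This proves the theorem.\qed

\section{Example of a Bias in Batch PCA}\label{app_batch}

We prove theorem~\ref{th_batch}. Let $\xi_1,\xi_2$ be uniform signs and let $g$ be standard Gaussian in dimension $d$, all independent. Put
\[
x=\big(\xi_1,\ \xi_2/\sqrt2,\ \sqrt{s(1+\xi_1\xi_2)}\;g\big).
\]
The noise is switched on exactly when the two binary inputs agree. The covariance is $\diag(1,\frac12,sI_d)$. If the binary and the Gaussian part of $a^Tx$ have variances $\alpha$ and $\beta$, then $\Ex(a^Tx)^4\le3\alpha^2+12\alpha\beta+6\beta^2$. So $\kappa=6$ is admissible.

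Let $N_+=(\frac12+o_P(1))N$ be the number of samples with $\xi_1=\xi_2$. In these samples the first two coordinates equal $\xi_1b$, where $b=(1,1/\sqrt2)^T$. Hence
\[
\hat C=\pmat{\hat C_{11}&bz^T\\zb^T&\hat C_{22}},\qquad\hat C_{11}=\pmat{1&\eta\\\eta&\frac12},\qquad\eta=O_P(N^{-1/2}).
\]
Given the signs, $z$ is centered Gaussian with covariance $(2sN_+/N^2)I_d$. Thus $|z|^2=(1+o_P(1))\,sd/N$, which tends to zero.

A standard Gaussian $N_+\times d$ matrix has operator norm at most $\sqrt{N_+}+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$ \citep{DS01}. Since $sd\ll N$, the operator norm of $\hat C_{22}$ is at most $\frac12+o_P(1)$. The principal eigenvalue of $\hat C$ is therefore $\ell=1+o_P(1)$, and its unit eigenvector is within $o_P(1)$ of $\pm e_1$.

We eliminate the last $d$ coordinates from the eigen equation. The first two coordinates, scaled to $(1,\hat\vartheta)$, form an eigenvector of $\hat C_{11}+\psi bb^T$ with eigenvalue $\ell$, where
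\[
\psi=z^T(\ell I-\hat C_{22})^{-1}z,\qquad(1-o_P(1))\frac{sd}N\le\psi\le(2+o_P(1))\frac{sd}N .
\]
Since $N\ll(sd)^2$, we have $\eta=o_P(\psi)$. The two rows of the reduced equation give
\[
\hat\vartheta=\frac{\eta+\psi/\sqrt2}{\ell-\frac12-\frac12\psi}=(\sqrt2+o_P(1))\,\psi,\qquad
\ell-1=\psi+\Big(\eta+\frac\psi{\sqrt2}\Big)\hat\vartheta=(1+o_P(1))\,\psi .
\]
The true values are $\vartheta=0$ and $\lambda_1=1$, which proves the theorem.\qed

\end{document}
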